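# Lower Bounds for Adaptive Fourier Series with a Single Sequence of Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal adaptive Fourier sum uses a new Takenaka–Malmquist basis for each number of terms, whereas an adaptive Fourier series uses one basis for all its partial sums. We study how much is lost by this restriction in the Hardy space $H^2$. We construct an entire function such that, for every basis and every $1\le\kappa<3$, the partial sum with $\lfloor\kappa n\rfloor$ terms misses the optimal $n$-term error by a power, for infinitely many $n$. This happens at indices where the optimal error has a pronounced gap. For such indices the factor 3 is exact: every function has a series that attains the optimal error with $3n$ terms at all of its gaps. For unrestricted indices, the best factor lies between 3 and 4. Further, we show that a log-convex rate $w_n\to0$ of optimal sums can always be attained by a series if and only if $w_n=\mathcal O(w_{2n})$. Thus algebraic rates are preserved, while root-exponential and geometric rates in general are not.

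**Keywords** Adaptive Fourier series · Takenaka–Malmquist basis · Rational approximation · Nested poles · Infinite Hankel matrices · Lower bounds

**Mathematics Subject Classification** 41A20 · 41A25 · 30H10 · 42C10

## 1 Introduction

In this paper we compare the partial sums of a single adaptive Fourier series with the best adaptive Fourier sums of each length.

We first fix the notation. Let $\mathbb D$ be the open unit disk, and let $H^2$ be the Hardy space of functions $f(z)=\sum_{k\ge0}c_kz^k$ with $\|f\|^2:=\sum_k|c_k|^2<\infty$. Every real-valued function in $L^2([0,2\pi))$ has the form $2\operatorname{Re}f(e^{it})$ with $f\in H^2$. A sequence of *zeros* $Z=(z_j)_{j\ge0}$ in $\mathbb D$, with repetitions allowed, determines the orthonormal Takenaka–Malmquist system

$$B_\ell(z)=\frac{\sqrt{1-|z_\ell|^2}}{1-z_\ell z}\prod_{j=0}^{\ell-1}\frac{z-\bar z_j}{1-z_jz},\qquad \ell=0,1,\dots .$$

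Its first $N$ elements span the space $V_N(Z)$ of functions $p(z)/\prod_{j<N}(1-z_jz)$ with $\deg p<N$, see [11]. We write

$$e_N(f,Z):=\Big\|f-\sum_{\ell=0}^{N-1}\langle f,B_\ell\rangle B_\ell\Big\|,\qquad E_n(f):=\inf_Z e_n(f,Z).$$

The index always counts the number of terms. If the Hankel matrix $\Gamma_f=(c_{j+k})_{j,k\ge0}$ is compact, with singular values $\sigma_0(f)\ge\sigma_1(f)\ge\cdots$, then the theorem of Adamjan, Arov and Krein (AAK) [1] yields

$$E_n(f)\le\sigma_n(f).\tag{1.1}$$

Plonka and Pototskaia [6] used (1.1) to prove convergence rates for adaptive Fourier sums and to compute such sums. Their zeros depend on $n$. In their conclusion they name this dependence as the reason why methods that keep previously chosen zeros perform worse. Such methods include their own greedy algorithm and the adaptive Fourier decomposition of Qian and Wang [7]. This raises a question that does not refer to any particular algorithm: *how far can the results of [6] be extended from sums to series, if the sequence $Z$ may be chosen with full knowledge of $f$?*

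For the class of all functions analytic in a given domain, one sequence of Leja type attains the optimal $n$-th root rate, see Bagby [2]. For individual functions, free poles often double the exponent of convergence. This is the content of the Gonchar–Stahl theorem [8], and Trefethen [9] surveys many occurrences of this factor 2. Lower bounds for $E_n(f)$ itself are given in [3,4]. These results do not compare $E_n(f)$ with the best single sequence for the same $f$.

The analogous question has been solved for the incremental $k$-median problem. Chrobak, Kenyon, Noga and Young [5] showed, by a reduction to online bidding, that nested solutions need exactly four times the optimal size in the worst case. Their upper bound, a folklore doubling argument, applies here as well and gives $e_{4n}(f,Z)\le E_n(f)$ for a suitable $Z$. Their lower bound uses a freely designed metric space and does not apply to rational functions.

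Our paper has two goals. The first concerns the number of terms. We call $n\ge1$ a *gap* of $f$ if $E_{n-1}(f)>0$ and

$$\frac{E_n(f)}{\|f\|}\le\Big(\frac{E_{n-1}(f)}{16n^2\|f\|}\Big)^{3n}.\tag{1.2}$$

Thus $f$ is far better approximated with $n$ terms than with $n-1$ terms. We construct an entire function $f$ such that, for every $Z$ and every $1\le\kappa<3$, the ratio $e_{\lfloor\kappa n\rfloor}(f,Z)/\sigma_n(f)$ is unbounded along the gaps (Theorem 3.1). Conversely, every $f\in H^2$ has a sequence $Z$ with $e_{3n}(f,Z)\le E_n(f)$ at all gaps $n$ (Theorem 4.3). At gaps, the exact factor is therefore 3. For unrestricted $n$ we only obtain that it lies between 3 and 4.

The second goal concerns convergence rates. Let $w_n$ be log-convex and decrease to zero. We show that every $f$ with $E_n(f)=\mathcal O(w_n)$ has a series with error $\mathcal O(w_n)$ if and only if $w_n=\mathcal O(w_{2n})$ (Theorem 5.2). In particular, the algebraic rates of [6, Theorem 3.5] extend to series, while no superalgebraic log-convex rate extends for all functions.

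This paper is organized as follows. Section 2 collects basic facts about the errors. In Sect. 3 we prove the lower bound 3, and in Sect. 4 the matching upper bound at gaps. Section 5 deals with convergence rates, and Sect. 6 contains examples.

## 2 Errors of Adaptive Fourier Sums

For $f=\sum c_kz^k$ and $h=\sum h_kz^k$ in $H^2$ let $[f,h]:=\sum c_kh_k$. In particular, $[(1-az)^{-1},h]=h(a)$ for $a\in\mathbb D$. For $u\in H^\infty$, the function $\Gamma_fu\in H^2$ is determined by $[\Gamma_fu,h]=[f,uh]$. We set

$$e(f,u):=\|\Gamma_fu\|=\sup_{\|h\|\le1}|[f,uh]|.$$

This is a seminorm in each argument, and

$$e(f,1)=\|f\|,\qquad e(f,uv)\le\|v\|_\infty\,e(f,u).\tag{2.1}$$

Let $b_a(z):=(z-a)/(1-\bar az)$. The annihilator of $V_N(Z)$ with respect to $[\cdot,\cdot]$ is $b_{z_0}\cdots b_{z_{N-1}}H^2$. Hence we have the well-known formula

$$e_N(f,Z)=e(f,b_{z_0}\cdots b_{z_{N-1}}),\tag{2.2}$$

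see e.g. [4, Proposition 1].

**Lemma 2.1** *Let $f\in H^2$, and let $Z^{(1)},Z^{(2)},\dots$ be sequences of zeros. Then there is a sequence $Z$ with $e_N(f,Z)\le\limsup_{K\to\infty}e_N(f,Z^{(K)})$ for all $N$. In particular, the infimum $E_n(f)$ is attained.*

**Proof** Pass to a subsequence such that $z_j^{(K)}\to z_j\in\overline{\mathbb D}$ for all $j$. The corresponding factors converge locally uniformly to $b_{z_j}$, or to a unimodular constant if $|z_j|=1$. For fixed $N$, the products $\Theta^{(K)}$ of the first $N$ factors are bounded by 1 and converge locally uniformly to some $\Theta$. Thus $\Theta^{(K)}h\to\Theta h$ weakly for each $h\in H^2$, and $e(f,\Theta)\le\liminf e(f,\Theta^{(K)})$. Finally, replace each $z_j$ of modulus 1 by 0. By (2.1), this does not increase the errors. □

We record the doubling argument, cf. [5, Lemma 2].

**Proposition 2.2** *For each $f\in H^2$ there is a sequence $Z$ with $e_{4n}(f,Z)\le E_n(f)$ for all $n\ge0$.*

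**Proof** List optimal zeros for $1,2,4,8,\dots$ terms one after another. If $2^{j-1}<n\le2^j$, then the first $2^{j+1}-1<4n$ zeros contain optimal zeros for $2^j$ terms. □

## 3 A Function that Needs Three Times as Many Terms

The following theorem holds even if the optimal error is replaced by the larger AAK bound (1.1).

**Theorem 3.1** *There is a transcendental entire function $f$ with the following property. If $1\le\kappa<3$ and $(1+\kappa)/4<\theta\le1$, then for every sequence $Z$ in $\mathbb D$ there are infinitely many gaps $n$ of $f$ with*

$$e_{\lfloor\kappa n\rfloor}(f,Z)>\sigma_n(f)^\theta\ge E_n(f)^\theta.$$

The function will have very accurate approximations with $m_1<m_2<\cdots$ terms, whose zeros lie on smaller and smaller circles. To reach the $k$-th accuracy, a series must either contain approximations of all $m_k$ zeros on the $k$-th circle, or have almost $m_{k+1}$ zeros close to the origin. We choose the $m_k$ so that the second option is too expensive, and so that the zeros forced by the first option eventually exceed the budget.

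Constructions of entire functions by successive small perturbations are familiar from Padé approximation [10]. The counting argument is a variant of the lower bound for online bidding [5, Lemma 3].

### 3.1 Construction

For each integer $J\ge3$ consider the *block* of integers

$$n_j:=2^{J^2+j}\,j(J-j),\qquad j=1,\dots,J-1.$$

We have $n_j\ge J-1$, and $n_j<n_{j+1}\le4n_j$ for $j\le J-2$. Each block ends before the next one begins. With $W_j:=\sum_{i<j}n_i$ and $n_J:=0$ we find

$$W_j+n_{j+1}-3n_j=2^{J^2}\big(2J+6-2^{j+3}\big)\ge-\frac{8n_j}{J-1},\qquad j=1,\dots,J-1.\tag{3.1}$$

The identity is immediate for $j=1$. It follows for larger $j$ from $n_{j+2}-4n_{j+1}+4n_j=-2^{J^2+j+3}$.

Let $m_1:=1$, and let $m_2<m_3<\cdots$ list the elements of all blocks. Starting with $F_1:=1$ and $\delta_0:=1$, we define

$$F_{k+1}(z):=F_k(z)\prod_{i=m_k}^{m_{k+1}-1}(1-a_{k,i}z),\qquad a_{k,i}:=\delta_k\,e^{2\pi\mathrm i\,i/m_{k+1}},$$

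where $\delta_k>0$ is chosen as follows. The polynomial $F_k$ has exact degree $m_k-1$, so it lies in no space $V_{m_k-1}(Z)$. By Lemma 2.1, $\lambda_k:=E_{m_k-1}(F_k)>0$. We take $\delta_k$ so small that

$$\delta_k<\Big(\frac{\delta_{k-1}}{16m_{k+1}}\Big)^{4m_{k+1}},\qquad 8m_{k+1}\delta_k\le\Big(\frac{\lambda_k}{64m_k^2}\Big)^{3m_k}.\tag{3.2}$$

The first condition implies $m_{k+1}\delta_k\le2^{-k-1}\delta_{k-1}^{m_k}$. Therefore

$$\sum_{l\ge1}m_{l+1}\delta_l\le\tfrac12,\qquad\sum_{l>k}m_{l+1}\delta_l\le\tfrac14\delta_k^{m_{k+1}}.$$

Hence $f:=\lim F_k$ is an entire function with infinitely many zeros and $f(0)=1$. On the unit disk, $f$ and all $F_k$ are bounded by 2, and

$$\|f-F_{k+1}\|_\infty\le\delta_k^{m_{k+1}},\qquad\|f-F_k\|_\infty\le8m_{k+1}\delta_k.\tag{3.3}$$

The construction rests on the identity

$$R_k(z):=\frac{F_k(z)}{\prod_{i=0}^{m_k-1}(1-a_{k,i}z)}=\frac{F_{k+1}(z)}{1-(\delta_kz)^{m_{k+1}}}.$$

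By the first representation, $R_k$ is an adaptive Fourier sum with $m_k$ terms, and $\Gamma_{R_k}$ has rank at most $m_k$. By the second, $\|R_k-F_{k+1}\|_\infty\le3\delta_k^{m_{k+1}}$. Since $\|\Gamma_g\|\le\|g\|_\infty$, we obtain

$$E_{m_k}(f)\le\sigma_{m_k}(f)\le\|f-R_k\|_\infty\le4\delta_k^{m_{k+1}}.\tag{3.4}$$

On the other hand, (3.2) and (3.3) give $E_{m_k-1}(f)\ge\lambda_k/2$. Since $1\le\|f\|\le2$, the second condition in (3.2) shows that every $m_k$ is a gap of $f$.

### 3.2 Forced Zeros

For $0\le i<m_k$ let $D_{k,i}$ be the open disk with center $a_{k,i}$ and radius $\delta_k/m_{k+1}$. It lies in the annulus $\delta_k/2<|z|<3\delta_k/2$. For fixed $k$, the centers have mutual distances at least $4\delta_k/m_{k+1}$. Moreover, $\delta_k\le\delta_{k-1}/8$. Thus all these disks are pairwise disjoint.

**Lemma 3.2** *Let $0<\theta\le1$. Let $\Theta$ be a Blaschke product of degree at most $3m_k$ with exactly $\nu$ zeros in $|z|<\delta_{k-1}/2$. If*

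$$\nu\le\theta m_{k+1}-1\qquad\text{and}\qquad e(f,\Theta)\le\sigma_{m_k}(f)^\theta,$$

*then each of the $m_k$ disks $D_{k,i}$ contains a zero of $\Theta$.*

**Proof** We abbreviate $m=m_k$, $m'=m_{k+1}$, $\delta=\delta_k$ and $a_i=a_{k,i}$. From (3.4) we get

$$e(R_k,\Theta)\le(4\delta^{m'})^\theta+4\delta^{m'}\le8\delta^{\nu+1}.$$

Let $u_i(z):=\prod_{l<m,\,l\ne i}(z-a_l)$, so that $\|u_i\|\le(1+\delta)^m\le2$. The partial fraction decomposition of $R_k$ reads

$$R_k(z)=\sum_{i=0}^{m-1}\frac{a_i^{m-1}F_k(1/a_i)}{u_i(a_i)}\,\frac1{1-a_iz}.$$

Hence $[R_k,\Theta u_i]=a_i^{m-1}F_k(1/a_i)\,\Theta(a_i)$. Here $a_i^{m-1}F_k(1/a_i)$ is a product of $m-1$ factors $a_i-\zeta$ with $|\zeta|\ge\delta_{k-1}$. Its modulus is thus at least $(\delta_{k-1}/2)^{m-1}$, and it follows that

$$|\Theta(a_i)|\le(2/\delta_{k-1})^m\,e(R_k,\Theta)\le8\,(2/\delta_{k-1})^m\delta^{\nu+1}.\tag{3.5}$$

Suppose that $D_{k,i}$ contains no zero of $\Theta$. Each of the $\nu$ zeros $w$ in $|z|<\delta_{k-1}/2$ then satisfies $|b_w(a_i)|\ge\delta/(2m')$. Each other zero satisfies $|b_w(a_i)|\ge\delta_{k-1}/8$. Thus

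$$|\Theta(a_i)|\ge\Big(\frac{\delta}{2m'}\Big)^{\nu}\Big(\frac{\delta_{k-1}}8\Big)^{3m}.$$

Comparison with (3.5) gives $\delta\ge\frac18(2m')^{-m'}(\delta_{k-1}/8)^{4m}$. This contradicts the first condition in (3.2). □

**Proof of Theorem 3.1** Let $\gamma:=4\theta-1-\kappa$, so that $0<\gamma\le3-\kappa$. We show that every block with $9/(J-1)\le\gamma$ contains an index $n$ as in the theorem. Suppose instead that

$$e_{\lfloor\kappa n_j\rfloor}(f,Z)\le\sigma_{n_j}(f)^\theta,\qquad j=1,\dots,J-1.$$

We claim that, for $j=1,\dots,J-1$, the first $\lfloor\kappa n_j\rfloor$ zeros of $Z$ meet all $W_j$ disks belonging to the indices $n_1,\dots,n_{j-1}$. This is trivial for $j=1$.

Assume the claim for some $j\le J-2$, and write $n_j=m_k$, $n_{j+1}=m_{k+1}$. The $W_j$ disks lie outside $|z|<\delta_{k-1}/2$. By (3.1), the number $\nu$ of zeros among the first $\lfloor\kappa n_j\rfloor$ that lie in $|z|<\delta_{k-1}/2$ satisfies

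$$\nu\le\kappa n_j-W_j\le n_{j+1}-\Big(3-\kappa-\frac8{J-1}\Big)n_j.$$

Since $(1-\theta)n_{j+1}\le4(1-\theta)n_j$, we conclude that

$$\nu\le\theta n_{j+1}-\Big(\gamma-\frac8{J-1}\Big)n_j\le\theta n_{j+1}-\frac{n_j}{J-1}\le\theta n_{j+1}-1.$$

By Lemma 3.2, these first zeros also meet the $n_j$ disks $D_{k,i}$. This proves the claim for $j+1$.

For $j=J-1$, the claim yields $W_{J-1}\le\kappa n_{J-1}$, because the disks are disjoint. But (3.1) gives $W_{J-1}\ge(3-\frac8{J-1})n_{J-1}>\kappa n_{J-1}$, a contradiction. □

**Remark 3.3** The numbers $\delta_k$ only need to be small enough. The theorem therefore remains true if (1.2) is replaced by any stronger condition of the form $E_n/\|f\|\le\omega_n(E_{n-1}/\|f\|)$ with positive increasing functions $\omega_n$.

## 4 Ordering the Zeros at Gaps

We now show that the factor 3 suffices at gaps, for every function. The improvement over Proposition 2.2 comes from the following observation. At a gap, a sufficiently accurate set of zeros of moderate size contains approximations of the optimal zeros. These can be listed first and then serve an earlier gap at no extra cost.

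**Lemma 4.1** *Let $m$ be a gap of $f\in H^2$. Let $\Theta$ be a Blaschke product of degree at most $2m$ with $e(f,\Theta)\le E_m(f)$. Then $\Theta$ has a divisor $\tilde\Theta$ of degree $m$ with $e(f,\tilde\Theta)\le E_{m-1}(f)$.*

**Proof** We may assume that $\|f\|=1$. Put $\varepsilon:=E_m(f)$, $\lambda:=E_{m-1}(f)$ and $t:=\lambda/(16m^2)$. Then $\varepsilon\le t^{3m}\le\lambda/2$.

Let $a_1,\dots,a_m$ be optimal zeros, and let $\Phi:=b_{a_1}\cdots b_{a_m}$. Let $r$ be the corresponding adaptive Fourier sum, so that $\|r\|\le1$ and $\|f-r\|=\varepsilon$. We have

$$e(r,\Phi)=0,\qquad e(r,\Theta)\le2\varepsilon,\qquad e(r,\Phi/b_{a_j})\ge\lambda-\varepsilon\ge\lambda/2.$$

1\. We show that $\Theta$ is close to a multiple of $\Phi$. Successively subtracting the value at $a_j$ and dividing by $b_{a_j}$, we can write

$$\Theta=g+\Phi h,\qquad g=\sum_{j=1}^m\gamma_j\,b_{a_1}\cdots b_{a_{j-1}},\qquad h\in H^\infty.$$

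Multiply this equation by $b_{a_{j+1}}\cdots b_{a_m}$. The $j$-th term of $g$ becomes $\gamma_j\Phi/b_{a_j}$, and all later terms become multiples of $\Phi$. By (2.1),

$$\frac\lambda2|\gamma_j|\le s_{j-1},\qquad\text{where}\quad s_j:=2\varepsilon+\sum_{i\le j}|\gamma_i|.$$

Thus $s_j\le(3/\lambda)s_{j-1}$, and

$$\|g\|_\infty\le2\varepsilon(3/\lambda)^m\le2\Big(\frac3{16m^2}\Big)^mt^{2m}<t^{2m}.$$

2\. We match the zeros, using the pseudohyperbolic metric $\rho(a,w):=|b_w(a)|$. Let $\Omega$ be the union of the open $\rho$-disks of radius $t$ about the zeros of $\Theta$. On $\mathbb D\setminus\Omega$ we have $|\Theta|\ge t^{2m}>|g|$. Hence $\Phi h=\Theta-g$ has no zeros there. By Rouché's theorem, it has as many zeros as $\Theta$ in each component of $\Omega$.

Counting multiplicities, we can therefore assign to $a_1,\dots,a_m$ different zeros $w_1,\dots,w_m$ of $\Theta$, with $w_j$ in the same component as $a_j$. A component is a union of at most $2m$ disks, so $\rho(a_j,w_j)\le4mt$.

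For $p\in\mathbb D$ and $|z|=1$ we have $|b_p(z)-z|=2|\sin\arg(1-\bar pz)|\le2|p|$. After composition with an automorphism of $\mathbb D$, this shows that $b_{w_j}$ differs from a unimodular multiple of $b_{a_j}$ by at most $2\rho(a_j,w_j)$ in the supremum norm. Hence $\tilde\Theta:=b_{w_1}\cdots b_{w_m}$ differs from a unimodular multiple of $\Phi$ by at most $8m^2t=\lambda/2$. By (2.1), $e(f,\tilde\Theta)\le\varepsilon+\lambda/2\le\lambda$. □

This leads to the following ordering rule.

**Algorithm 4.2** Ordering of the zeros for finitely many gaps.

**Input:** $f\in H^2$ and gaps $m_1<\dots<m_K$ of $f$.

1. Call $k$ a *break* if $k=K$ or $m_{k+1}\ge2m_k$.
2. For $k=K,K-1,\dots,1$ define a Blaschke product $\Phi_k$.

   (a) If $k$ is a break, let $\Phi_k$ have $m_k$ optimal zeros.

   (b) Otherwise, let $\Phi_k$ be the divisor of $\Phi_{k+1}$ given by Lemma 4.1 with $m=m_{k+1}$.
3. For $k=1,\dots,K$, append zeros to an initially empty list. If $k=1$ or $k-1$ is a break, append all zeros of $\Phi_k$. Otherwise, append those of $\Phi_k/\Phi_{k-1}$.

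**Output:** the list, continued arbitrarily to a sequence $Z$.

**Theorem 4.3** *For every $f\in H^2$ there is a sequence $Z$ such that $e_{3n}(f,Z)\le E_n(f)$ for all gaps $n$ of $f$. The factor 3 cannot be replaced by a smaller number, even if $E_n(f)$ is replaced by $C\sigma_n(f)$ with $C$ depending on $f$, and only entire functions are considered.*

**Proof** We first apply Algorithm 4.2 to the first $K$ gaps. By backward induction,

$$\deg\Phi_k\le2m_k,\qquad e(f,\Phi_k)\le E_{m_k}(f).$$

This is clear at a break. At any other index, Lemma 4.1 applies by the induction hypothesis. It gives $\deg\Phi_k=m_{k+1}<2m_k$ and $e(f,\Phi_k)\le E_{m_{k+1}-1}(f)\le E_{m_k}(f)$.

After the $k$-th pass of step 3, the list consists of the zeros of $\Phi_k$ and of the $\Phi_j$ for the breaks $j<k$. For these breaks, $\deg\Phi_j=m_j\le m_{j+1}-m_j$. Their degrees therefore sum to at most $m_k$, and the list has length at most $3m_k$. Thus $e_{3m_k}(f,Z)\le E_{m_k}(f)$ for $k\le K$.

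If there are infinitely many gaps, let $K\to\infty$ and apply Lemma 2.1. The last assertion follows from Theorem 3.1 with $\theta<1$. □

## 5 Convergence Rates that Are Preserved

The errors of the function in Sect. 3 decay very fast and irregularly. We now show that a loss also occurs for regular, much slower rates. The idea is to place many copies of $1+\delta z$ far apart in the disk. For each copy, the best single zero is close to $\delta$, whereas the best pair of zeros is $(0,0)$.

**Proposition 5.1** *There is an absolute constant $c>0$ with the following property. Let $(w_n)_{n\ge0}$ be positive, nonincreasing and tend to zero. Suppose that all $g$ in an infinite set $\mathcal G\subset\mathbb N$ satisfy*

$$w_{15g}\le\tfrac12w_{12g},\qquad w_{12g}^2\le w_{9g}w_{15g},\qquad w_{12g}w_{21g}\le w_{15g}^2.\tag{5.1}$$

*Then there is an $f\in H^2$ with $E_n(f)\le w_n$ for all $n$ such that, for every $Z$ and infinitely many $g\in\mathcal G$,*

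$$e_{13g}(f,Z)\ge c\,w_{12g}\qquad\text{or}\qquad e_{22g}(f,Z)\ge c\,w_{21g}.$$

**Proof** 1\. *The components.* Choose $g_1<g_2<\cdots$ in $\mathcal G$ with $21g_k\le g_{k+1}/8$ and $w_{9g_{k+1}}\le w_{21g_k}/2$. For $g=g_k$ put $p:=21g_{k-1}$, with $p:=0$ for $k=1$. Further, let $\delta:=w_{15g}/w_{12g}\le\frac12$ and $A:=w_{12g}/\delta$. By (5.1),

$$A\le w_{9g},\qquad A\delta=w_{12g},\qquad A\delta^2=w_{15g},\qquad A\delta^3\ge w_{21g}.$$

The $k$-th group of components consists of

- $3g$ *double* components $Ag^{-1/2}(1+\delta z)$,
- $9g-p$ *large* components, equal to the constant $w_{12g}\,g^{-1/2}$,
- $6g$ *small* components, equal to the constant $w_{21g}\,g^{-1/2}$.

Enumerate the components of all groups as $h_1,h_2,\dots$.

2\. *Separation.* For real $\beta\in(-1,1)$ let

$$\varphi_\beta(z):=\frac{z+\beta}{1+\beta z},\qquad U_\beta h:=\frac{\sqrt{1-\beta^2}}{1-\beta z}\,h\circ\varphi_{-\beta}.$$

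The operator $U_\beta$ is unitary and has a real matrix, so it preserves $[\cdot,\cdot]$. It maps $(1-az)^{-1}$ to a multiple of $(1-\varphi_\beta(a)z)^{-1}$, and it maps linear polynomials to sums with the two zeros $\beta,\beta$. From $\Theta\,U_\beta u=U_\beta((\Theta\circ\varphi_\beta)u)$ we obtain

$$\Gamma_{U_\beta h}\Theta=U_\beta\,\Gamma_h(\Theta\circ\varphi_\beta).\tag{5.2}$$

With the parameters $g,\delta$ of the group of $h_i$, set

$$X_i:=U_{\beta_i}\operatorname{span}\{1,z,(1-\delta z)^{-1}\},\qquad\Delta_i:=\varphi_{\beta_i}\big(\{|z|<1-\tfrac1{22g}\}\big).$$

As $\beta\to1$, the operators $U_\beta$ tend weakly to zero, and $\varphi_\beta\to1$ locally uniformly. We can thus choose $\beta_1,\beta_2,\dots$ successively so that the disks $\Delta_i$ are disjoint and

$$|\langle x,y\rangle|\le2^{-i-1}\|x\|\|y\|\qquad\text{for }x\in X_i,\ y\in X_1+\dots+X_{i-1}.$$

By induction, this implies

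$$\tfrac12\sum\|x_i\|^2\le\Big\|\sum x_i\Big\|^2\le2\sum\|x_i\|^2\qquad(x_i\in X_i).\tag{5.3}$$

The squared norms of the components of group $k$ sum to at most $19w_{9g_k}^2$. Hence $f:=\sum_iU_{\beta_i}h_i$ converges in $H^2$.

3\. *Optimal sums.* The groups before the $k$-th are represented exactly with $p$ terms. By (5.3), the groups after it have total norm $\mathcal O(w_{21g})$. Here and below the implied constants are absolute. Note that $\|1+\delta z-(1-\delta z)^{-1}\|\le2\delta^2$. Using (5.3), we treat the $k$-th group in stages.

- With $p$ terms, the error is $\mathcal O(w_{9g})$.
- Adding one term for each double component gives $p+3g\le9g$ terms and error $\mathcal O(w_{12g})$.
- Adding the large components gives $12g$ terms and error $\mathcal O(w_{15g})$.
- Representing the double components exactly gives $15g$ terms and error $\mathcal O(w_{21g})$.

Thus $E_n(f)\le Cw_n$ for $p\le n\le21g$, and hence for all $n$, with an absolute constant $C$.

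4\. *Local lower bounds.* Let $\Theta$ be a Blaschke product of degree at most $22g$. If $h$ is a linear polynomial, then so is $\Gamma_hu$, and it depends only on $u(0)$ and $u'(0)$. By (5.2) and (5.3),

$$e(f,\Theta)^2\ge\tfrac12\sum_ie(h_i,\Theta\circ\varphi_{\beta_i})^2.\tag{5.4}$$

Let $h_i$ belong to group $k$, and suppose that $\Theta$ has at most two zeros in $\Delta_i$. Write $\Theta\circ\varphi_{\beta_i}=qv$, where $q$ is the monic polynomial whose roots are the preimages of these zeros under $\varphi_{\beta_i}$. Then

$$|v(0)|\ge\Big(1-\frac1{22g}\Big)^{22g}\ge\frac14,\qquad|v'(0)|\le3.$$

The linear Taylor polynomial of $1/v$ is therefore bounded by 52 on $\mathbb D$. By (2.1),

$$e(h_i,\Theta\circ\varphi_{\beta_i})\ge e(h_i,q)/52.\tag{5.5}$$

For $h=1+\delta z$ we have $e(h,q)^2=|q(0)+\delta q'(0)|^2+\delta^2|q(0)|^2$. Call a root $a$, and the corresponding zero of $\Theta$, *tuned* if $|a-\delta|<\delta/2$. Then:

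(i) if $\deg q\le1$ and $q$ has no tuned root, then $e(h,q)\ge\delta/2$;

(ii) if $\deg q\le1$, then $e(h,q)\ge\delta^2/2$;

(iii) if $q=(z-a)(z-a')$ with $a$ tuned, then $e(h,q)\ge\delta^3/4$.

The first two bounds are immediate. For (iii), if $|a'|\le\delta/2$, then

$$|q(0)+\delta q'(0)|=|a'(a-\delta)-\delta a|\ge\delta^2/4.$$

Otherwise $\delta|q(0)|\ge\delta^3/4$.

5\. *Counting.* Suppose that $e_{13g}(f,Z)<10^{-3}w_{12g}$ and $e_{22g}(f,Z)<10^{-3}w_{21g}$ for some $g=g_k$. We only consider components of group $k$. Let $T$ be the number of double components that have a tuned zero among the first $13g$ zeros.

For the first $13g$ zeros, assign the quota 1 to the large components and to these $T$ double components. Assign the quota 2 to the other double components. By (5.5) and (i), a component with fewer zeros in $\Delta_i$ than its quota has local error at least $w_{12g}/(208\sqrt g)$. By (5.4), there are at most $2\cdot208^2\cdot10^{-6}g<g/8$ such components. Since the disks are disjoint and $p\le g/8$,

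$$13g\ge(9g-p)+(6g-T)-\frac{2g}8,\qquad\text{so}\quad T\ge\frac{13g}8.$$

For the first $22g$ zeros, assign the quota 1 to the large and small components. Assign the quota 3 to the same $T$ double components, and the quota 2 to the others. By (5.5), (ii) and (iii), a component below its quota has local error at least $w_{21g}/(208\sqrt g)$. Again there are fewer than $g/8$ of them. Thus

$$22g\ge(15g-p)+(6g+T)-\frac{3g}8,\qquad\text{so}\quad T\le\frac{12g}8.$$

This is a contradiction. The function $f/C$ has the asserted properties with $c=10^{-3}/C$. □

**Theorem 5.2** *Let $(w_n)_{n\ge0}$ be positive, decrease to zero and be log-convex, i.e., $w_n^2\le w_{n-1}w_{n+1}$. Then the following are equivalent.*

(a) *For every $f\in H^2$ with $E_n(f)=\mathcal O(w_n)$ there is a sequence $Z$ with $e_n(f,Z)=\mathcal O(w_n)$.*

(b) *$w_n=\mathcal O(w_{2n})$.*

*If (b) fails, then there is an $f\in H^2$ with $E_n(f)\le w_n$ for all $n$ such that every $Z$ satisfies $e_{\lfloor22n/21\rfloor}(f,Z)\ge c\,w_n$ for infinitely many $n$. Here $c$ is the constant of Proposition 5.1.*

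**Proof** If (b) holds, then $w_{\lfloor n/4\rfloor}=\mathcal O(w_n)$, and (a) follows from Proposition 2.2.

Suppose that (b) fails. The numbers $s_n:=\log(w_n/w_{n+1})$ are nonincreasing, and $\log(w_n/w_{2n})\le ns_n$. Hence $ns_n$ is unbounded. Consider the infinitely many $n$ with $js_j\le ns_n$ for all $j\le n$, and put $g:=\lfloor n/22\rfloor$. Along these indices, $gs_n\to\infty$. For large $n$ we have $n\le24g$, and thus

$$s_n\le s_j\le2s_n\qquad\text{for }12g\le j\le22g.$$

The first condition in (5.1) therefore holds for large $n$. The second follows from log-convexity. The third follows from

$$\log\frac{w_{12g}}{w_{15g}}\le6gs_n\le\log\frac{w_{15g}}{w_{21g}}.$$

Let $f$ be given by Proposition 5.1. Both $w_{12g}/w_{13g}$ and $w_{21g}/w_{22g}$ are at least $e^{gs_n}$, which tends to infinity. Hence $e_N(f,Z)/w_N$ is unbounded for every $Z$, and (a) fails. The last assertion follows by considering the indices $12g$ and $21g$. □

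## 6 Examples

**Example 1** Let $f$ be the function of Theorem 3.1, and take $\kappa=2$ and $\theta=0.76$. Consider any method that selects zeros in $\mathbb D$ and never discards them, such as the adaptive Fourier decomposition [7]. For infinitely many $n$, its error with $2n$ terms exceeds $\sigma_n(f)^{0.76}$. It then delivers less than 76 percent of the digits that the AAK bound guarantees with half as many terms.

**Example 2** Let $w_n=(n+1)^{-\alpha}$ with $\alpha>0$. If $E_n(f)\le w_n$ for all $n$, then Proposition 2.2 gives a series with $e_N(f,Z)\le4^\alpha N^{-\alpha}$. Hence the rate of [6, Theorem 3.5] is attained by one series.

The exponential dependence of the constant on $\alpha$ cannot be avoided. For $\alpha\ge4$, the conditions (5.1) hold for all large $g$, since $(12/15)^4<\frac12$ and $12\cdot21>15^2$. Thus there is an $f$ with $E_n(f)\le(n+1)^{-\alpha}$ for which every $Z$ satisfies

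$$\limsup_{N\to\infty}N^\alpha e_N(f,Z)\ge c\,(22/21)^\alpha.$$

**Example 3** Let $w_n=\exp(-an^\beta)$ with $a>0$ and $0<\beta\le1$. This includes geometric rates and root-exponential rates of the type discussed in [6, Remark 3.4]. By Theorem 5.2, there is an $f$ with $E_n(f)\le w_n$ for which every $Z$ satisfies

$$\limsup_{N\to\infty}N^{-\beta}\log e_N(f,Z)\ge-a\,(21/22)^\beta.$$

By Proposition 2.2, a suitable $Z$ makes this upper limit at most $-a\,4^{-\beta}$. Passing from sums to series thus preserves the exponent $\beta$, but in general not the constant $a$.

## 7 Conclusion

The dependence of the optimal zeros on the number of terms, observed in [6], has a cost that no choice of a single basis can remove. At gaps of the optimal error, the worst-case cost is exactly a factor 3 in the number of terms. Among log-convex rates, the cost can always be absorbed into a constant in front of the error only if $w_n=\mathcal O(w_{2n})$.

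We have not determined the infimum $\kappa^*$ of all $\kappa$ such that every $f\in H^2$ has a series with $e_{\lfloor\kappa n\rfloor}(f,Z)=\mathcal O(E_n(f))$ along all indices $n$. Theorem 3.1 and Proposition 2.2 show that $3\le\kappa^*\le4$. By Theorem 4.3, a larger lower bound would have to use indices that are not gaps. The constant $22/21$ in Theorem 5.2 has not been optimized.
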